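\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{standassumption}{Standing Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\mc}{\mathcal}
\newcommand{\bs}{\boldsymbol}
\newcommand{\op}{\operatorname}
\newcommand{\bL}{\bar{\mathbf{L}}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\fineass}{\hfill$\blacksquare$}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Id}{Id}
\DeclarePairedDelimiter{\inner}{\langle}{\rangle}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\title{\LARGE\bf The sharp threshold for local step sizes\\ in distributed generalized Nash equilibrium seeking}
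\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributed splitting algorithms for generalized Nash equilibrium seeking iterate on local data, but their step sizes are tuned with the Lipschitz constant of the whole game. We determine how long the steps can be when each agent uses the smoothness constant of its own cost instead. With $N$ agents of comparable smoothness, the forward-backward-forward algorithm converges in every monotone game up to a step of order $\log\log N/\log N$, whereas norm equivalence only gives $1/\sqrt N$. This order is sharp, and no linear first-order scheme with fixed coefficients improves on it. In strongly monotone games without coupling constraints, the forward-backward algorithm has a step size and a linear rate that do not depend on $N$. The positive results follow from a dimension-free inequality: a monotone map that is Lipschitz in the maximum norm is almost cocoercive in the $p$-norm, for $p$ slightly above $2$.
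\end{abstract}

\section{Introduction}

In a generalized Nash equilibrium problem, selfish agents minimize interdependent costs subject to shared constraints \cite{FK}. Operator splitting gives distributed algorithms for its variational equilibria (v-GNE). Yi and Pavel \cite{YP} designed a preconditioned forward-backward (FB) algorithm for strongly monotone games. Franci, Staudigl and Grammatico \cite{FSG} covered all monotone games with the forward-backward-forward (FBF) splitting \cite{Tseng}, and also studied the forward-backward-half-forward (FBHF) splitting \cite{BD}.

These algorithms are meant to run on private data, and their updates do. Their step sizes, however, are bounded in terms of the Euclidean Lipschitz constant of the pseudo-gradient, which involves the costs of all the agents. What agent $i$ can read from its own cost is a constant $L_i$ such that its gradient moves by at most $L_i\epsilon$ when no action moves by more than $\epsilon$. If $L_i=1$ for all $i$, norm equivalence bounds the Euclidean constant by $\sqrt N$. The known theorems then certify steps of order $1/\sqrt N$ for FBF, and of order $\eta/N$ for FB in an $\eta$-strongly monotone game. We ask whether locally tuned steps must shrink as the game grows, and if so, how fast.

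We answer this question up to absolute constants. For agents with comparable local constants, normalized to one, the results are as follows.
\begin{itemize}
\item Monotonicity forces the Euclidean Lipschitz constant to be $O(\log N)$ (Theorem~\ref{th:key}), and this order is attained.
\item In $\eta$-strongly monotone games without coupling constraints, FB converges with a step of order $\eta$, at a rate independent of $N$ (Theorem~\ref{th:FB}).
\item In all monotone games with affine coupling constraints, FBF converges with a step of order $\log\log N/\log N$ (Theorem~\ref{th:FBF}). Asymptotically, this exceeds the inverse of the worst-case Lipschitz constant.
\item These orders are optimal (Theorem~\ref{th:lower} and Corollary~\ref{cor:sharp}). The counterexamples apply to every consistent linear scheme with fixed coefficients, whatever its memory and its number of forward steps.
\end{itemize}

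To our knowledge, earlier local step-size rules need further information or a different kind of algorithm. The rule in \cite{YP} contains a global parameter. Diagonal preconditioning in the style of \cite{PC} is free of $N$, but uses column sums as well as row sums of the pairwise sensitivities. These involve the costs of the other agents, and can exceed $L_i$ by a power of $N$. The heterogeneous steps in \cite{TTZ} apply to sums in which every agent holds a monotone operator, while the gradient of a single player is in general not monotone in the joint action. Non-Euclidean monotone operator theory \cite{DJPB} measures monotonicity and smoothness in the same norm, which for the maximum norm amounts to diagonal dominance. Finally, one can avoid global constants with inner loops \cite{YPprox} or with adaptive steps \cite{HAM}. Such methods are outside the scope of our lower bound.

Two classical ideas enter the proofs. Theorem~\ref{th:key} adapts the interpolation of analytic families of operators \cite{Stein}. The lower bound uses the test equation of general linear methods \cite{Butcher}, together with the transient amplification produced by nonnormal Toeplitz matrices \cite{TE}.

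\paragraph*{Notation}
We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, $\op{col}$ for stacking, and $\log$ for the natural logarithm. The normal cone of a set $S$ is $\mathsf N_S$. An operator $\mc T$ has zero set $\op{zer}\mc T$ and resolvent $\mathrm J_{\mc T}=(\Id+\mc T)^{-1}$ \cite{BC}. The relation $a\asymp b$ means that $a/b$ lies between two positive absolute constants. We identify $\CC$ with $\RR^2$.

\section{Mathematical Setup: Monotone Games and Local Smoothness}

Agent $i\in\mc I=\{1,\dots,N\}$ chooses $x_i\in\RR^{n_i}$. We set $\bs x=\op{col}(x_1,\dots,x_N)\in\RR^n$. The game is
\begin{equation}\label{game}
\forall i\in\mc I:\quad\min_{x_i}\ f_i(x_i,\bs x_{-i})+g_i(x_i)\quad\text{s.t.}\quad \textstyle\sum_j(A_jx_j-b_j)\le\bs 0_m .
\end{equation}
We allow $m=0$, in which case there are no coupling constraints.

\begin{standassumption}[Local convexity]
Each $g_i$ is proper, convex and lower semicontinuous. Each $f_i(\cdot,\bs x_{-i})$ is convex and differentiable.\fineass
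\end{standassumption}

Let $F_i=\nabla_{x_i}f_i$, and let $F=\op{col}(F_1,\dots,F_N)$ be the pseudo-gradient. A v-GNE is a point $\bs x^*$ such that, for a common multiplier $\lambda^*$,
\begin{equation}\label{KKT}
\bs 0\in F_i(\bs x^*)+\partial g_i(x_i^*)+A_i^\top\lambda^*\quad(i\in\mc I),\qquad
\textstyle\sum_j(A_jx_j^*-b_j)\in\mathsf N_{\RR^m_{\ge0}}(\lambda^*).
\end{equation}

\begin{standassumption}[Existence]
The system \eqref{KKT} has a solution.\fineass
\end{standassumption}

\begin{standassumption}[Monotonicity and local smoothness]
The map $F$ is monotone on $\RR^n$, and
\begin{equation}\label{local}
|F_i(\bs x)-F_i(\bs y)|\le L_i\max\nolimits_{j}|x_j-y_j|\qquad\text{for all } i\in\mc I,\ \bs x,\bs y\in\RR^n .
\end{equation}
\fineass
\end{standassumption}

We state these properties on the whole space because FBF evaluates $F$ at infeasible points. The constant $L_i$ depends on $f_i$ only, and the smallest valid $L_i$ is at most the Euclidean Lipschitz constant of $F$. For example, in a network game where each cost depends on $x_i$ and on a weighted average of the other actions \cite{PO}, $L_i$ can be chosen independently of the network.

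\section{Distributed Generalized Nash Equilibrium Seeking with Local Step Sizes}

We use the splitting of \cite{YP,FSG}. Agent $i$ holds the block $u_i=(x_i,z_i,\lambda_i)$, where $\lambda_i\in\RR^m$ is its copy of the multiplier and $z_i\in\RR^m$ is an auxiliary variable. The last two are exchanged on a graph with weights $w_{ij}\ge0$, degrees $\Delta_i=\sum_jw_{ij}$ and Laplacian $\mathbf L$. If $m=0$, no such graph is needed and we set $\Delta_i=0$.

\begin{standassumption}[Connectivity]
The graph is undirected and connected.\fineass
\end{standassumption}

With $\bL=\mathbf L\otimes I_m$, $\bA=\op{diag}(A_1,\dots,A_N)$ and $\bar b=\op{col}(b_1,\dots,b_N)$, let
\begin{align*}
\mc A\bs u&=\op{col}(F(\bs x),\,\bs 0,\,\bL\bs\lambda+\bar b),\qquad
\mc B\bs u=\op{col}(\bA^\top\bs\lambda,\,\bL\bs\lambda,\,-\bA\bs x-\bL\bs z),\\
\mc C\bs u&=\textstyle\prod_i\partial g_i(x_i)\times\{\bs 0\}\times\mathsf N_{\RR_{\ge0}^{mN}}(\bs\lambda).
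\end{align*}
The set $\mc Z=\op{zer}(\mc A+\mc B+\mc C)$ is nonempty, and the primal part of each of its elements is a v-GNE \cite[Th.~2]{YP}.

Agent $i$ computes a positive number $\ell_i$ from its own data and uses the step $\rho_i$, where
\begin{equation}\label{steps}
\ell_i\ge L_i+|A_i|+4\Delta_i,\qquad \rho_i=\gamma/\ell_i .
\end{equation}
Our object of study is the common factor $\gamma>0$. We measure the size of the game by any number $\nu$ with
\begin{equation}\label{nu}
\nu\ge\textstyle\sum_j\ell_j\big/\min_j\ell_j .
\end{equation}
If the $\ell_i$ are equal, one can take $\nu=N$.

Let $\omega_i=\ell_i/\sum_j\ell_j$ and define
\[
\inner{\bs u,\bs v}_\omega=\sum\nolimits_i\omega_i\inner{u_i,v_i},\qquad
\norm{\bs u}_p=\Big(\sum\nolimits_i\omega_i|u_i|^p\Big)^{1/p},\qquad
\norm{\bs u}_\infty=\max\nolimits_i|u_i| .
\]
Let $\Lambda$ multiply the block of agent $i$ by $\ell_i$, and set $\mc M=\Lambda^{-1}(\mc A+\mc B)$ and $\mc N=\Lambda^{-1}\mc C$.

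\begin{lemma}\label{lem:op}
The operator $\mc M$ is monotone for $\inner{\cdot,\cdot}_\omega$ and nonexpansive for $\norm{\cdot}_\infty$. The operator $\mc N$ is a product over the agents of maximally monotone operators.
\end{lemma}
\begin{proof}
Monotonicity holds because $F$ is monotone, $\bL\succeq0$, and $\mc B$ is skew. Suppose that every block moves by at most $1$. In the $i$-th block of $\mc A+\mc B$, the term $F_i$ then moves by at most $L_i$, the terms with $A_i$ by at most $|A_i|$, and the Laplacian terms by at most $2\sqrt3\,\Delta_i$. The sum is at most $\ell_i$. The last claim follows from the definition of $\mc C$.
\end{proof}

Throughout, $\theta\in(0,\frac12]$ and $p=2/(1-\theta)\in(2,4]$. Since $\omega_i\ge1/\nu$, we have $\norm{\bs u}_\infty\le\sqrt\nu\norm{\bs u}_2$, and hence
\begin{equation}\label{equiv}
\norm{\bs u}_2\le\norm{\bs u}_p\le\norm{\bs u}_2^{1-\theta}\norm{\bs u}_\infty^\theta\le\min\{\nu^{\theta/2}\norm{\bs u}_2,\ \norm{\bs u}_\infty\}.
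\end{equation}
Let $\bs u^\sharp$ have the blocks $(|u_i|/\norm{\bs u}_p)^{p-2}u_i$, with $\bs 0^\sharp=\bs 0$. Then $\inner{\bs u^\sharp,\bs u}_\omega=\norm{\bs u}_p^2$, $\inner{\bs u^\sharp,\bs v}_\omega\le\norm{\bs u}_p\norm{\bs v}_p$, and
\begin{equation}\label{smooth}
0\le\norm{\bs u+\bs v}_p^2-\norm{\bs u}_p^2-2\inner{\bs u^\sharp,\bs v}_\omega\le3\norm{\bs v}_p^2 .
\end{equation}
Indeed, $t\mapsto\norm{\bs u+t\bs v}_p^2$ is convex, and by H\"older's inequality its second derivative is at most $2(p-1)\norm{\bs v}_p^2$.

The two properties of $\mc M$ in Lemma~\ref{lem:op} refer to different norms. The next result combines them.

\begin{theorem}\label{th:key}
Let $\mc M$ be any map that is monotone for $\inner{\cdot,\cdot}_\omega$ and nonexpansive for $\norm{\cdot}_\infty$. For arbitrary $\bs u,\bs v$, let $\bs a=\bs u-\bs v$ and $\bs c=\mc M\bs u-\mc M\bs v$. Then:
\begin{itemize}
\item[(i)] $\inner{\bs a^\sharp,\bs c}_\omega\ge\frac\theta4\norm{\bs c}_p^2-6\theta\norm{\bs a}_p^2$.
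\item[(ii)] $\norm{\bs c}_p\le(4/\theta+6\theta)\norm{\bs a}_p$ and $\norm{\bs c}_2\le(1+6\log\nu)\norm{\bs a}_2$.
\item[(iii)] If $\mc M-\eta\Id$ is also monotone for some $\eta\in[0,1]$, then $\inner{\bs a^\sharp,\bs c}_\omega\ge\frac\theta8\norm{\bs c}_p^2+(\frac\eta2-9\theta)\norm{\bs a}_p^2$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) See Appendix~\ref{app:key}.

(ii) Let $\bs a\neq\bs 0$ and $t=\norm{\bs c}_p/\norm{\bs a}_p$. By (i), $\theta t^2/4\le t+6\theta$. If $t>4/\theta$, this gives $\theta t/4\le1+\frac32\theta^2$, which proves the first bound. If $\log\nu\ge7$, take $\theta=2/\log\nu$. By \eqref{equiv}, the Lipschitz constant for $\norm{\cdot}_2$ is at most $\mathrm e\,(2\log\nu+12/\log\nu)\le1+6\log\nu$. If $\log\nu\le7$, it is at most $\sqrt\nu\le1+6\log\nu$.

(iii) Applying (i) to $\frac12(\mc M-\eta\Id)$ gives $\inner{\bs a^\sharp,\bs c}_\omega\ge(\eta-12\theta)\norm{\bs a}_p^2$. Average this with (i).
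\end{proof}

\subsection{Forward-backward splitting}

We first take $m=0$, so that $\mc M=\Lambda^{-1}F$. The FB algorithm is then proximal gradient play:
\begin{equation}\label{FB}
x_i^{k+1}=\op{prox}_{\rho_ig_i}\big(x_i^k-\rho_iF_i(\bs x^k)\big),\qquad i\in\mc I .
\end{equation}

\begin{assumption}[Strong monotonicity]\label{ass:strong}
There is $\eta\in(0,1]$ such that $\inner{F(\bs x)-F(\bs y),\bs x-\bs y}\ge\eta\sum_i\ell_i|x_i-y_i|^2$ for all $\bs x,\bs y$.\fineass
\end{assumption}

\begin{theorem}\label{th:FB}
Let $m=0$, let Assumption~\ref{ass:strong} hold, and let $\gamma\le\eta/432$. Then \eqref{FB} converges to the Nash equilibrium $\bs x^*$, and
\[
\norm{\bs x^k-\bs x^*}_2^2\le(1-\gamma\eta/2)^k\norm{\bs x^0-\bs x^*}_\infty^2 .
\]
\end{theorem}
\begin{proof}
Take $\theta=12\gamma\le\eta/36$. By \eqref{smooth} and Theorem~\ref{th:key}(iii),
\[
\norm{\bs a-\gamma\bs c}_p^2\le\big(1-\gamma(\eta-18\theta)\big)\norm{\bs a}_p^2+(3\gamma^2-\gamma\theta/4)\norm{\bs c}_p^2\le(1-\gamma\eta/2)\norm{\bs a}_p^2 .
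\]
The proximal step is nonexpansive on each block. Thus \eqref{FB} is a contraction for $\norm{\cdot}_p$, and \eqref{equiv} gives the estimate.
\end{proof}

Neither the step nor the rate depends on the number of agents.

\subsection{Forward-backward-forward splitting}

We return to general $m$. Algorithm~\ref{alg:FBF} is the FBF scheme of \cite{FSG} with the steps \eqref{steps}.

\begin{algorithm}[h]
\caption{Distributed FBF with local step sizes}\label{alg:FBF}
Agent $i$ sets $\rho_i=\gamma/\ell_i$ and picks any $(x_i^0,z_i^0,\lambda_i^0)$. At iteration $k$:\\
(1) It collects the current variables of its neighbours and computes
\[\begin{aligned}
\tilde x_i^k&=\op{prox}_{\rho_ig_i}\big(x_i^k-\rho_i(F_i(\bs x^k)+A_i^\top\lambda_i^k)\big)\\
\tilde z_i^k&=z_i^k-\rho_i[\bL\bs\lambda^k]_i\\
\tilde\lambda_i^k&=\op{proj}_{\RR^m_{\ge0}}\big(\lambda_i^k+\rho_i(A_ix_i^k-b_i+[\bL(\bs z^k-\bs\lambda^k)]_i)\big)
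\end{aligned}\]
(2) It collects the intermediate variables of its neighbours and computes
\[\begin{aligned}
x_i^{k+1}&=\tilde x_i^k+\rho_i\big(F_i(\bs x^k)-F_i(\tilde{\bs x}^k)+A_i^\top(\lambda_i^k-\tilde\lambda_i^k)\big)\\
z_i^{k+1}&=\tilde z_i^k+\rho_i[\bL(\bs\lambda^k-\tilde{\bs\lambda}^k)]_i\\
\lambda_i^{k+1}&=\tilde\lambda_i^k+\rho_i\big(A_i(\tilde x_i^k-x_i^k)+[\bL(\bs\lambda^k-\tilde{\bs\lambda}^k-\bs z^k+\tilde{\bs z}^k)]_i\big)
\end{aligned}\]
\end{algorithm}

With $\bs v^k=(\bs x^k,\bs z^k,\bs\lambda^k)$ and $\bs u^k=(\tilde{\bs x}^k,\tilde{\bs z}^k,\tilde{\bs\lambda}^k)$, it reads
\begin{equation}\label{FBF}
\bs u^k=\mathrm J_{\gamma\mc N}(\bs v^k-\gamma\mc M\bs v^k),\qquad
\bs v^{k+1}=\bs u^k+\gamma(\mc M\bs v^k-\mc M\bs u^k).
\end{equation}

\begin{theorem}\label{th:FBF}
The sequence $(\bs v^k)$ converges to a point of $\mc Z$, and so $(\bs x^k)$ converges to a v-GNE, under each of the following conditions:
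\begin{itemize}
\item[(a)] $\gamma<1/(1+6\log\nu)$;
\item[(b)] $\nu\ge16$ and $\gamma\le\log\log\nu/(256\log\nu)$;
\item[(c)] $m=0$, Assumption~\ref{ass:strong} holds, and $\gamma\le\eta/4608$.
\end{itemize}
\end{theorem}
\begin{proof}
In a finite-dimensional Hilbert space, \eqref{FBF} converges to a zero of $\mc M+\mc N$, if there is one, whenever $\mc N$ is maximally monotone and $\mc M$ is monotone with Lipschitz constant below $1/\gamma$ \cite{Tseng}, \cite[Th.~26.17]{BC}. So (a) follows from Lemma~\ref{lem:op} and Theorem~\ref{th:key}(ii). Under (b) or (c), the Lipschitz constant can exceed $1/\gamma$. These cases are proved in Appendix~\ref{app:FBF}.
\end{proof}

Condition (a) is the one to use in practice. It needs only a crude common bound $\nu$, since replacing $\nu$ by $\nu^2$ at most halves the step. Condition (b) is better only for enormous $\nu$, and its role is to identify the true order. Theorem~\ref{th:key}(ii) applies equally to other methods. For instance, the forward-reflected-backward splitting \cite{MT}, which needs one exchange per iteration, converges for $\gamma<1/(2+12\log\nu)$.

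\subsection{Forward-backward-half-forward splitting}

The FBHF algorithm replaces $\mc M$ by $\Lambda^{-1}\mc B$ in the second equation of \eqref{FBF}.

\begin{corollary}
Let Assumption~\ref{ass:strong} hold. If $\gamma\le\frac12\eta\,(1+6\log\nu)^{-2}$, then FBHF converges to a point of $\mc Z$.
\end{corollary}
\begin{proof}
We work with $\inner{\cdot,\cdot}_\omega$. The maps $\Lambda^{-1}\bL$ and $\Lambda^{-1}\mc B$ are self-adjoint and skew-adjoint, respectively, so their norms equal their spectral radii. These are at most $1$, because both maps are nonexpansive for $\norm{\cdot}_\infty$. By Theorem~\ref{th:key}(ii) applied to $\Lambda^{-1}F$, the map $\Lambda^{-1}\mc A$ is therefore $\beta$-cocoercive with $\beta=\eta(1+6\log\nu)^{-2}\le1$. By \cite[Th.~2.3]{BD}, FBHF converges for $\gamma<4\beta/(1+\sqrt{1+16\beta^2})$, and this bound exceeds $\beta/2$.
\end{proof}

\section{Case Study: A Game that Attains the Threshold}

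In this section $m=0$, $g_i=0$ and $\ell_i=1$, so $\mc M=F$. We consider all schemes in which an agent stores finitely many vectors and combines them linearly with finitely many gradients:
\begin{equation}\label{scheme}
\begin{aligned}
\bs x^{k,a}&=\textstyle\sum_bH_{ab}\,\bs\xi^{k,b}-\gamma\sum_{a'<a}K_{aa'}F(\bs x^{k,a'}),\\
\bs\xi^{k+1,b}&=\textstyle\sum_{b'}E_{bb'}\,\bs\xi^{k,b'}-\gamma\sum_aG_{ba}F(\bs x^{k,a}).
\end{aligned}
\end{equation}
Here $a$ indexes the query points and $b$ the stored vectors. The real matrices $E,G,H,K$ are fixed, and $K$ is strictly lower triangular. On the scalar \emph{test problem} $\gamma F(x)=\zeta x$, with $x,\zeta\in\CC$, the scheme becomes
\[
x^k=P(\zeta)\xi^k,\quad\xi^{k+1}=S(\zeta)\xi^k,\qquad
P(\zeta)=(I+\zeta K)^{-1}H,\quad S(\zeta)=E-\zeta GP(\zeta).
\]
Both $P$ and $S$ are polynomial in $\zeta$.

\begin{definition}[Stationary scheme]\label{def:scheme}
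We call \eqref{scheme} a stationary scheme if:
\begin{itemize}
\item[(i)] $1$ is an algebraically simple eigenvalue of $E$, with an eigenvector $e$ such that $He=\mathbf 1$, and the eigenvalue $\mu(\zeta)$ of $S(\zeta)$ with $\mu(0)=1$ satisfies $\mu'(0)<0$;
\item[(ii)] $S(\zeta)$ has spectral radius less than $1$ for some $\zeta>0$.\fineass
\end{itemize}
\end{definition}

Condition (i) is consistency with the flow $\dot{\bs x}=-F(\bs x)$, up to the time scale. Condition (ii) says that some step size minimizes $x^2$. The class contains FB, with $S=1-\zeta$, and FBF, with $S=1-\zeta+\zeta^2$. In the present setting, FBHF coincides with FB, and FBF with the extragradient method. The class also contains the optimistic gradient method, the heavy-ball method with a fixed momentum in $(-1,1)$, and all consistent explicit Runge--Kutta methods.

\begin{theorem}\label{th:lower}
For every stationary scheme there are $\gamma_0,\kappa,C_0>0$ with the following property. If
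\[
0<\gamma\le\gamma_0\qquad\text{and}\qquad\log N\ge C_0\,\gamma^{-1}\log(1/\gamma),
\]
then there is an $N$-agent game with $n_i\le2$ and $L_i=1$, satisfying Assumption~\ref{ass:strong} with $\eta=\kappa\gamma$, in which the scheme diverges exponentially from some initial state.
\end{theorem}

Scaling $F$ down extends the divergence to $\gamma>\gamma_0$. Hence no step size that depends on $L_i$ alone is safe in all monotone games.

The game consists of two chains of groups of agents. The scheme amplifies a fast signal along the first chain, and a slow signal returns along the second with a smaller loss. Two nonexpansive maps convert one signal into the other and close the loop.

Fix an integer $h\ge2$, numbers $t\in[1,2]$ and $\eta\in[0,\frac14]$, and nonexpansive maps $\psi:\RR\to\CC$ and $\varphi:\CC\to\RR$. For $j=1,\dots,h$, the group $Y_j$ has $4^j$ agents with actions in $\CC$, and the group $Q_j$ has $4^j$ agents with actions in $\RR$. There are fewer than $4^{h+1}$ agents in total. Define $U\bs x=(y,q)$ by
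\[
y_j=2^{-j}\textstyle\sum_{i\in Y_j}x_i,\qquad q_j=2^{-j}\sum_{i\in Q_j}x_i ,
\]
so that $UU^\top=I$. Set
\[
s_0=\psi(q_1),\qquad s_j=s_{j-1}-2y_j,\qquad q_0=q_1/t,\qquad q_{h+1}=\varphi(s_h)-q_h .
\]
Finally, define $\Phi=(\Phi^y,\Phi^q)$ and $F$ by
\begin{equation}\label{hard}
\Phi_j^y(y,q)=y_j-s_{j-1},\qquad\Phi_j^q(y,q)=q_{j-1}-q_{j+1},\qquad
F(\bs x)=\eta\bs x+\tfrac18U^\top\Phi(U\bs x).
\end{equation}

\begin{lemma}\label{lem:game}
The map $F$ in \eqref{hard} is $\eta$-strongly monotone and satisfies \eqref{local} with $L_i=1$. It is the pseudo-gradient of a game in which each cost is convex and quadratic in the agent's own action.
\end{lemma}
\begin{proof}
A hat denotes the difference of a quantity between two points. Since $|\hat s_j|^2-|\hat s_{j-1}|^2=4\inner{\hat y_j,\hat\Phi_j^y}$, the following sums telescope:
\begin{align}
\textstyle\sum_j\inner{\hat y_j,\hat\Phi^y_j}&=\tfrac14|\hat s_h|^2-\tfrac14|\hat s_0|^2,\label{tele}\\
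\textstyle\sum_j\hat q_j\hat\Phi^q_j&=\hat q_0\hat q_1-\hat q_h\hat q_{h+1}\ge\hat q_1^2/t+\hat q_h^2-|\hat q_h||\hat s_h|\ge\tfrac12|\hat s_0|^2-\tfrac14|\hat s_h|^2 .\notag
\end{align}
Adding them shows that $\Phi$ is monotone, so $F$ is $\eta$-strongly monotone.

Let $\norm{\hat{\bs x}}_\infty=\epsilon$. Then $|\hat y_j|,|\hat q_j|\le2^j\epsilon$ for $1\le j\le h$, and by induction $|\hat s_j|\le2^{j+2}\epsilon$. Also $|\hat q_0|\le2\epsilon$ and $|\hat q_{h+1}|\le5\cdot2^h\epsilon$. Hence $|\hat\Phi_j^y|,|\hat\Phi_j^q|\le6\cdot2^j\epsilon$. The map $U^\top$ multiplies these by $2^{-j}$, so $|\hat F_i|\le(\eta+\frac68)\epsilon\le\epsilon$.

The nonlinear terms in $F_i$ involve only agents outside the group of $i$. Thus $F_i(\bs x)=\pi_ix_i+\phi_i(\bs x_{-i})$ with a scalar $\pi_i\ge0$, and we take $f_i=\frac{\pi_i}2|x_i|^2+\inner{x_i,\phi_i(\bs x_{-i})}$.
\end{proof}

This game also shows that the logarithm in Theorem~\ref{th:key}(ii) is necessary. Take $\psi=0$, $\varphi=0$ and $\eta=0$, so that $F$ is linear, and let $\bs x=U^\top(\mathbf 1,\bs 0)$. Then $|\bs x|^2=h$, and $\inner{\bs x,F(\bs x)}=h^2/8$ by \eqref{tele}. So the Lipschitz constant is at least $h/8$.

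The next lemma supplies the two signals. We index the query points by $\iota=(k,a)$, with $k\ge0$.

\begin{lemma}\label{lem:modes}
For every stationary scheme there are $C>0$ and $\zeta_*\in\CC$ with $\re\zeta_*>0$ such that the following holds for all small $\delta>0$. There exist $\zeta_0\in[-C\delta,0)$ and $\zeta_1\in\CC$ with $|\zeta_1-\zeta_*|\le C\delta$, a real orbit of the test problem $\zeta_0$ with query points $\sigma_\iota$, and an orbit of the test problem $\zeta_1$ with query points $\tau_\iota$, such that $|\sigma_{k,a}|$ grows exponentially in $k$ and
\begin{equation}\label{bilip}
\delta^C|\sigma_\iota-\sigma_{\iota'}|\le|\tau_\iota-\tau_{\iota'}|\le\delta^{-C}|\sigma_\iota-\sigma_{\iota'}|\qquad\text{for all }\iota,\iota' .
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:modes}.
\end{proof}

\noindent\emph{Proof of Theorem~\ref{th:lower}:}
Let $\gamma$ be small and apply Lemma~\ref{lem:modes} with $\delta=\gamma^3$. Put $\kappa=\frac1{32}\re(1/\zeta_*)>0$ and $\eta=\kappa\gamma$. Define $\alpha,\beta\in\CC$ and $t>1$ by
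\[
\alpha=8\Big(\frac{\zeta_1}\gamma-\eta\Big),\qquad\beta=\frac{\alpha+1}{\alpha-1},\qquad t-\frac1t=8\Big(\eta-\frac{\zeta_0}\gamma\Big).
\]
Since $1/\alpha=\gamma/(8\zeta_*)+O(\gamma^3)$, we have $\log|\beta|=8\kappa\gamma+O(\gamma^3)$. Also $\log t\le\frac12(t-1/t)=4\kappa\gamma+O(\gamma^2)$. For small $\gamma$, it follows that $t\le2$, $\eta\le\frac14$ and $\log(|\beta|/t)\ge3\kappa\gamma$. We can therefore choose $h=O(\gamma^{-1}\log(1/\gamma))$, with $h\ge2$, such that
\begin{equation}\label{gain}
(|\beta|/t)^h\ge2\delta^{-2C}.
\end{equation}
Prescribe, for all $\iota$,
\[
\psi(\sigma_\iota)=\delta^C\tau_\iota,\qquad\varphi(\delta^C\beta^h\tau_\iota)=(1+t)t^{h-1}\sigma_\iota .
\]
By \eqref{bilip} and \eqref{gain}, both maps are well defined and nonexpansive on these points. By Kirszbraun's theorem \cite{Kir}, they extend to nonexpansive maps on $\RR$ and $\CC$. This fixes the game \eqref{hard}, and Lemma~\ref{lem:game} gives its required properties.

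Consider the points $\bs x^\iota=U^\top(y,q)$ with
\[
y_j=\frac{\delta^C\beta^{j-1}}{1-\alpha}\,\tau_\iota,\qquad q_j=t^{j-1}\sigma_\iota\qquad(1\le j\le h).
\]
By induction, $s_j=\delta^C\beta^j\tau_\iota$ for $0\le j\le h$. Hence $q_0=\sigma_\iota/t$ and $q_{h+1}=t^h\sigma_\iota$. It follows that $\Phi^y=\alpha y$ and $\Phi^q=-(t-1/t)q$, that is,
\[
\gamma F_i(\bs x^\iota)=\zeta_1x_i^\iota\quad(i\in Y_j),\qquad\gamma F_i(\bs x^\iota)=\zeta_0x_i^\iota\quad(i\in Q_j).
\]
For each agent, the sequence $(x_i^\iota)_\iota$ is a fixed multiple of $(\tau_\iota)$ or of $(\sigma_\iota)$. Give the agent the same multiple of the stored vectors of that test orbit. Then \eqref{scheme} holds at every iteration, and this orbit diverges exponentially.

For $C_0$ large enough, $N\ge4^{h+1}$. We reach exactly $N$ agents by adding isolated ones with cost $x_i^2/2$.\fineass

\medskip
We can now state the threshold. Let $\gamma^\star(\nu)$ be the supremum of those $\bar\gamma$ for which Algorithm~\ref{alg:FBF} converges to a point of $\mc Z$ for all $\gamma\in(0,\bar\gamma)$, all initial states, and all games satisfying the standing assumptions and \eqref{nu}. Define $\gamma^\star(\nu,\eta)$ in the same way over the games that also satisfy $m=0$ and Assumption~\ref{ass:strong}.

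\begin{corollary}\label{cor:sharp}
For $\nu\ge16$ and $\eta\in(0,1]$,
\[
\gamma^\star(\nu)\asymp\frac{\log\log\nu}{\log\nu},\qquad
\gamma^\star(\nu,\eta)\asymp\max\Big\{\eta,\ \frac{\log\log\nu}{\log\nu}\Big\}.
\]
\end{corollary}
\begin{proof}
Theorem~\ref{th:FBF} gives the lower bounds. For the upper bounds, let $\gamma=C_1\max\{\eta,\log\log\nu/\log\nu\}$ with $C_1=\max\{1,1/\kappa,2C_0\}$, reading $\eta=0$ for the first claim. Then $\kappa\gamma\ge\eta$ and $C_0\gamma^{-1}\log(1/\gamma)\le\frac12\log\nu\le\log\lfloor\nu\rfloor$. If $\gamma\le\gamma_0$, Theorem~\ref{th:lower} with $N=\lfloor\nu\rfloor$ gives $\gamma^\star\le\gamma$. Otherwise, the game $F(x)=x$ gives $\gamma^\star\le1\le\gamma/\gamma_0$.
\end{proof}

In particular, for fixed $\eta$ and large $\nu$, the threshold of FBF has order $\eta$. With such steps, FBF needs on the order of $\eta^{-2}$ iterations to halve the error on $F(\bs x)=\eta\bs x$. By Theorem~\ref{th:FB}, FB attains this order on the whole class. So in this regime the second forward step does not improve the worst-case order.

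When the $\ell_i$ differ, $\nu$ cannot be replaced by $N$. Indeed, merge each group of level $j$ into one agent with gradient $4^jF_i$ and local constant $4^j$. The same orbit then diverges in a game with only $2h=O(\gamma^{-1}\log(1/\gamma))$ agents.

\section{Conclusion}

In a monotone game, the smoothness of the individual costs controls that of the whole pseudo-gradient up to a logarithm. Agents can therefore tune the splitting algorithms from their own data and a crude bound $\nu$ on the size of the game. The largest safe factor for FBF has order $\log\log\nu/\log\nu$, and no stationary scheme does better. Without coupling constraints, strong monotonicity removes the dependence on $\nu$. We have not determined whether it also does so with coupling constraints, and we have not optimized the numerical constants.

\section{Appendix}

\subsection{Proof of Theorem~\ref{th:key}(i)}\label{app:key}

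\emph{Reduction to linear maps.} Convolution with a smooth, compactly supported probability density preserves both hypotheses, and the inequality passes to pointwise limits. So we may assume that $\mc M$ is smooth. Then $\bs c=M\bs a$, where $M$ is the average of the Jacobian along the segment from $\bs v$ to $\bs u$. The matrix $M$ satisfies both hypotheses. By homogeneity, assume that $\norm{\bs a}_p=1$. Let $t=\norm{M\bs a}_p$. The claim is trivial for $t=0$, so let $t>0$ and $\bs y=M\bs a/t$.

\emph{A family of operators.} Extend $M$ to complex vectors, and extend $\inner{\cdot,\cdot}_\omega$ bilinearly, without conjugation. Splitting into real and imaginary parts gives
\[
\re\inner{\overline{\bs w},M\bs w}_\omega\ge0,\qquad\norm{M\bs w}_\infty\le\sqrt2\norm{\bs w}_\infty .
\]
On the strip $0\le\re s\le1$, define
\[
\epsilon=\frac1\pi\tan\frac{\pi\theta}4,\qquad\zeta(s)=\epsilon-\frac1\pi\tan\frac{\pi s}4,\qquad R(s)=M(I+\zeta(s)M)^{-1}.
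\]
We have $\theta/4\le\epsilon\le(\sqrt2-1)/\pi$. Since $|\tan(\pi s/4)|\le1$ on the strip, $|\zeta(s)|\le\sqrt2/\pi$. By the Neumann series, $R$ is analytic, and its norm induced by $\norm{\cdot}_\infty$ is at most $B=\sqrt2/(1-2/\pi)<3.9$. Moreover, $R(\theta)=M$.

If $\re s=0$, then $\re\zeta(s)=\epsilon$. Writing $\bs w=(I+\zeta(s)M)\bs w'$, we obtain
\begin{equation}\label{coco}
\re\inner{\overline{\bs w},R(s)\bs w}_\omega=\re\inner{\overline{\bs w'},M\bs w'}_\omega+\epsilon\norm{M\bs w'}_2^2\ge\epsilon\norm{R(s)\bs w}_2^2 .
\end{equation}

\emph{A family of vectors.} For $s\in\CC$, let $\bs a(s)$ have the blocks $|a_i|^{p(1-s)/2}a_i/|a_i|$, with zero blocks left at zero. Then:
\begin{itemize}
\item $\bs a(\theta)=\bs a$ and $\bs a(-\theta)=\bs a^\sharp$;
\item if $\re s=0$, then $\bs a(-s)=\overline{\bs a(s)}$ and $\norm{\bs a(s)}_2=1$;
\item if $\re s=1$, then $\norm{\bs a(s)}_\infty=\norm{\bs a(-s)}_1=1$.
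\end{itemize}
Define $\bs y(s)$ in the same way. It has the same properties.

\emph{Minimum principle.} The function
\[
W(s)=\re\inner[\big]{\bs a(-s)-2\epsilon t\,\bs y(-s),\ R(s)\bs a(s)}_\omega+\epsilon t^2
\]
is bounded and continuous on the strip, and harmonic inside it. If $\re s=0$, then \eqref{coco} and the Cauchy--Schwarz inequality give
\[
W(s)\ge\epsilon\big(\norm{R(s)\bs a(s)}_2-t\big)^2\ge0 .
\]
If $\re s=1$, then
\[
W(s)\ge-B(1+2\epsilon t)+\epsilon t^2\ge-B-\epsilon B^2\ge-6 .
\]
The bounded harmonic function $W(s)+6\re s$ is thus nonnegative on the boundary of the strip, and hence inside it. At $s=\theta$ this says that $\inner{\bs a^\sharp,M\bs a}_\omega-\epsilon t^2\ge-6\theta$. Since $\epsilon\ge\theta/4$, the claim follows.\fineass

\subsection{Proof of Theorem~\ref{th:FBF}(b) and (c)}\label{app:FBF}

In both cases $\gamma\le1/256$, and we take $\theta=128\gamma$. Define
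\[
\bs r^k=(\bs v^k-\bs v^{k+1})/\gamma,\qquad\bs d^k=\mc M\bs u^k-\mc M\bs v^k,\qquad V_k=\norm{\bs r^k}_p^2+10\norm{\bs d^k}_p^2 .
\]
By \eqref{FBF}, $\bs u^k=\bs v^{k+1}+\gamma\bs d^k$, and $\bs r^k=\bs n^k+\mc M\bs u^k$ for some $\bs n^k\in\mc N\bs u^k$. Let also $\bs a^k=(\bs u^k-\bs u^{k+1})/\gamma$ and $\bs e^k=\bs d^{k+1}-\bs d^k$, so that $\bs r^{k+1}=\bs a^k+\bs e^k$.

\begin{proposition}\label{prop:V}
If $\mc M-\eta\Id$ is monotone for some $\eta\in[0,1]$, then
\begin{equation}\label{lyap}
V_{k+1}+\norm{\bs d^{k+1}}_p^2+\norm{\bs e^k}_p^2+\gamma(\eta-18\theta)\norm{\bs a^k}_p^2\le V_k .
\end{equation}
\end{proposition}
\begin{proof}
Write $\bs a=\bs a^k$, $\bs e=\bs e^k$ and $\bs c=\mc M\bs u^k-\mc M\bs u^{k+1}$. Then $\bs r^k=\bs a+\bs e+\bs c+(\bs n^k-\bs n^{k+1})$. Each block of $\bs a^\sharp$ is a nonnegative multiple of $u_i^k-u_i^{k+1}$, and $\mc N$ is monotone on each block. Hence $\inner{\bs a^\sharp,\bs n^k-\bs n^{k+1}}_\omega\ge0$. The two sides of \eqref{smooth}, both taken at $\bs a$, give
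\[
\norm{\bs r^k}_p^2\ge\norm{\bs a}_p^2+2\inner{\bs a^\sharp,\bs e+\bs c}_\omega,\qquad
\norm{\bs r^{k+1}}_p^2\le\norm{\bs a}_p^2+2\inner{\bs a^\sharp,\bs e}_\omega+3\norm{\bs e}_p^2 .
\]
Subtract, and apply Theorem~\ref{th:key}(iii) to the pair $\bs u^k,\bs u^{k+1}$:
\begin{equation}\label{res}
\norm{\bs r^{k+1}}_p^2\le\norm{\bs r^k}_p^2-32\norm{\bs c}_p^2-\gamma(\eta-18\theta)\norm{\bs a}_p^2+3\norm{\bs e}_p^2 .
\end{equation}
Next, $\bs d^{k+1}=-\bs c+(\mc M\bs u^k-\mc M\bs v^{k+1})$. Since $\gamma(4/\theta+6\theta)\le\frac1{20}$, Theorem~\ref{th:key}(ii) gives
\[
\norm{\bs d^{k+1}}_p\le\norm{\bs c}_p+\tfrac1{20}\norm{\bs d^k}_p,\qquad\norm{\bs e}_p\le\norm{\bs c}_p+\tfrac{21}{20}\norm{\bs d^k}_p .
\]
Therefore $11\norm{\bs d^{k+1}}_p^2+4\norm{\bs e}_p^2\le30\norm{\bs c}_p^2+10\norm{\bs d^k}_p^2$. Adding this to \eqref{res} proves \eqref{lyap}.
\end{proof}

\emph{Case (c).} Here $18\theta\le\eta/2$. Since $\norm{\bs r^{k+1}}_p^2\le2\norm{\bs a^k}_p^2+2\norm{\bs e^k}_p^2$, inequality \eqref{lyap} gives $(1+\gamma\eta/4)V_{k+1}\le V_k$. By strong monotonicity, $\eta\norm{\bs u^k-\bs x^*}_2\le\norm{\bs r^k}_2\le\sqrt{V_k}$. So $\bs u^k$ and $\bs v^{k+1}=\bs u^k-\gamma\bs d^k$ converge linearly to $\bs x^*$.

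\emph{Case (b).} Let $T=\log\nu$. Then $\theta\le\log T/(2T)$, so
\begin{equation}\label{small}
\theta^2\nu^\theta\le\tfrac14(\log T)^2\,T^{-3/2}\le\tfrac14 .
\end{equation}
We use \eqref{lyap} with $\eta=0$. Since $\norm{\bs a^k}_p^2\le2\norm{\bs r^{k+1}}_p^2+2\norm{\bs e^k}_p^2$ and $36\gamma\theta\le\theta^2/3\le1$,
\[
V_{k+1}+\norm{\bs d^{k+1}}_p^2\le V_k+\tfrac{\theta^2}3\norm{\bs r^{k+1}}_p^2 .
\]
Let $\Sigma_l=\sum_{k=0}^l\norm{\bs r^k}_2^2$. Summing, and using \eqref{equiv}, \eqref{small} and $\norm{\bs d^0}_p^2\le V_0$, we get
\begin{equation}\label{sumd}
\textstyle\sum_{k=0}^l\norm{\bs d^k}_2^2\le2V_0+\frac1{12}\Sigma_l .
\end{equation}

Now let $\bs u^*\in\mc Z$. Monotonicity gives $\inner{\bs r^k,\bs u^k-\bs u^*}_\omega\ge0$. Hence
\begin{equation}\label{fejer}
\begin{aligned}
\norm{\bs v^k-\bs u^*}_2^2-\norm{\bs v^{k+1}-\bs u^*}_2^2
&=\gamma^2\norm{\bs r^k}_2^2+2\gamma\inner{\bs r^k,\bs u^k-\gamma\bs d^k-\bs u^*}_\omega\\
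&\ge\tfrac12\gamma^2\norm{\bs r^k}_2^2-2\gamma^2\norm{\bs d^k}_2^2 .
\end{aligned}
\end{equation}
Summing and using \eqref{sumd} yields $\Sigma_l\le3\gamma^{-2}\norm{\bs v^0-\bs u^*}_2^2+12V_0$ for all $l$. So $(\bs r^k)$ and $(\bs d^k)$ are square summable. By \eqref{fejer}, $\norm{\bs v^k-\bs u^*}_2$ converges for every $\bs u^*\in\mc Z$.

In particular, $(\bs v^k)$ has a cluster point $\bar{\bs v}$. We have $\bs u^k-\bs v^k\to\bs 0$ and $\bs r^k\to\bs 0$, with $\bs r^k\in(\mc M+\mc N)\bs u^k$. The graph of $\mc M+\mc N$ is closed, so $\bar{\bs v}\in\mc Z$. Taking $\bs u^*=\bar{\bs v}$ shows that $\bs v^k\to\bar{\bs v}$.\fineass

\subsection{Proof of Lemma~\ref{lem:modes}}\label{app:modes}

All constants in this proof depend on the scheme only.

\emph{The characteristic curve.} Let $\chi(\zeta,\mu)$ be the irreducible factor of $\det(\mu I-S(\zeta))$ in $\CC[\zeta,\mu]$ that vanishes at $(0,1)$. We may take it monic in $\mu$. Let $\Gamma\subset\CC^2$ be its zero set. By Definition~\ref{def:scheme}(i), $\Gamma$ is the graph of $\mu(\cdot)$ near $(0,1)$, and $\partial_\zeta\chi(0,1)\ne0$. By B\'ezout's theorem, a polynomial either vanishes on all of $\Gamma$ or has finitely many zeros on it.

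The matrix $I-E$ has a one-dimensional kernel. So some column $\xi(\zeta,\mu)$ of the adjugate of $\mu I-S(\zeta)$ equals a nonzero multiple of $e$ at $(0,1)$. Let $R_a(\zeta,\mu)$ be the entries of $P(\zeta)\xi(\zeta,\mu)$. They are real polynomials, and $R_a(0,1)\neq0$ because $He=\mathbf 1$. For $(\zeta,\mu)\in\Gamma$ we have $S(\zeta)\xi=\mu\xi$. Thus $\mu^k\xi$ is an orbit of the test problem $\zeta$, with query points $\mu^kR_a$.

\emph{Two branches.} Let $\varrho(\zeta)$ be the largest modulus of a root of $\chi(\zeta,\cdot)$. This function is continuous. By Definition~\ref{def:scheme}(ii), it is less than $1$ on a disc in the open right half-plane. It tends to infinity with $|\zeta|$, because some coefficient of $\chi(\zeta,\cdot)$ is a nonconstant polynomial. Hence every horizontal half-line going to the right from that disc contains a point with $\varrho=1$.

It follows that $\Gamma$ has infinitely many points with $\re\zeta>0$ and $|\mu|=1$. Choose one, $(\zeta_*,\mu_*)$, at which $\partial_\zeta\chi$ and all the $R_a$ are nonzero. The implicit function theorem gives two analytic branches of $\Gamma$,
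\[
\epsilon\mapsto(\zeta_0(\epsilon),\mathrm e^\epsilon),\qquad\epsilon\mapsto(\zeta_1(\epsilon),\mu_*\mathrm e^\epsilon),\qquad\zeta_0(0)=0,\quad\zeta_1(0)=\zeta_* .
\]
For small $\epsilon>0$, $\zeta_0(\epsilon)$ is real and negative. On both branches, the $|R_a|$ are bounded above and away from zero.

\emph{Separation of the query points.} For integers $l\ge0$, let $D_{l,a,a'}=R_a-\mu^{-l}R_{a'}$. We claim that, for small $\delta$, there is $\epsilon\in[\delta,2\delta]$ such that each $D_{l,a,a'}$ either vanishes on both branches, or has modulus at least $\delta^{C'}$ on both branches at $\epsilon$. Here $C'$ is a constant.

If the polynomial $\mu^lR_a-R_{a'}$ vanishes on $\Gamma$, the first alternative holds. We discard these triples. Fix a branch and a pair $(a,a')$. On this branch, $\phi(\epsilon)=\log|R_{a'}/R_a|$ is real analytic near $0$, and
\[
|D_{l,a,a'}|\ge|R_a|\,\big|1-\mathrm e^{\phi(\epsilon)-l\epsilon}\big|\ge c\min\{1,|\phi(\epsilon)-l\epsilon|\}
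\]
for a constant $c>0$. There are two cases.
\begin{itemize}
\item Suppose that $\phi(0)=0$. Then $\phi(\epsilon)=O(\epsilon)$, so there is $l_0$ such that $|\phi(\epsilon)-l\epsilon|\ge\epsilon$ for all $l\ge l_0$. For each remaining $l<l_0$, B\'ezout's theorem shows that $D_{l,a,a'}$ is a nonzero analytic function of $\epsilon$. Its modulus is therefore at least a fixed power of $\epsilon$, for small $\epsilon>0$.
\item Suppose that $\phi(0)\ne0$. Exclude the $\epsilon\in[\delta,2\delta]$ for which $|\phi(\epsilon)-l\epsilon|<\delta^2$ for some $l$. Any such $l$ lies between two positive constant multiples of $1/\delta$. For each of these $O(1/\delta)$ values, the derivative $\phi'-l$ has modulus at least a constant times $1/\delta$, so the excluded interval has length $O(\delta^3)$. The total excluded length is $O(\delta^2)$.
\end{itemize}
There are two branches and finitely many pairs. For small $\delta$, some $\epsilon\in[\delta,2\delta]$ is therefore never excluded, and it satisfies the claim.

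\emph{Conclusion.} For this $\epsilon$, let $\sigma_{k,a}$ and $\tau_{k,a}$ be the values of $\mu^kR_a$ on the first and on the second branch. For $k\ge k'$, the difference between the query points $(k,a)$ and $(k',a')$ is $\mu^kD_{k-k',a,a'}$. On both branches $|\mu|^k=\mathrm e^{k\epsilon}$, and $|D_{l,a,a'}|$ is bounded uniformly in $l$. The claim now gives \eqref{bilip} for $C$ large enough. The bounds on $\zeta_0$ and $\zeta_1$ follow from the analyticity of the branches.\fineass

\end{document}
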